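\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Dc}{D_{\mathrm c}}
\newcommand{\rp}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}

\begin{document}

\title[Rate and Robustness of Regulation]{Rate and Robustness of Regulation for Fully Controlled Port-Hamiltonian Systems of Higher Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

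\begin{abstract}
We consider linear port-Hamiltonian systems of order $N\ge2$ with constant structure matrices, an absolutely continuous Hamiltonian density, and full boundary control and observation. We ask how fast one linear time-invariant controller can track and reject given frequencies if the density is only known up to a small error $\delta$ in $W^{1,1}$. Suppose that the frequencies are not zeros of the plant and that the output involves both endpoints, as it does for every impedance passive system. Then the best exponential rate lies between two constant multiples of $\log^N(1/\delta)$. The upper bound covers infinite-dimensional controllers, and the lower bound is attained by finite-dimensional ones. For scalar energy preserving systems of orders two and three we show that stabilization alone is possible at a rate $\delta^{-c}$, so that for these systems the logarithmic limit is caused by the internal model. The results are applied to an Euler--Bernoulli beam.
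\end{abstract}

\maketitle

\section{Introduction}

Euler--Bernoulli beams, Schr\"odinger equations and linearized Korteweg--de Vries equations on an interval are all port-Hamiltonian systems of some order $N\ge2$ \cite{AugJac14,LeGZwa05}. Their material parameters are collected in the Hamiltonian density $\Hd$, which is never known exactly. In this paper we ask how fast the output of such a system can be made to follow a reference signal, in spite of disturbances, if one controller has to work for every density within a distance $\delta$ of the nominal one.

According to the \emph{internal model principle} \cite{FraWon76}, a controller that contains enough copies of the signal frequencies regulates every plant that it stabilizes. Humaloja and Paunonen \cite{HumPau18} proved this for boundary control systems. They also built a low-gain regulator for impedance passive port-Hamiltonian systems of any order with full boundary control and observation. Robustness in this sense is conditional, since a perturbation is only tolerated if the closed loop remains stable. Neither the size of such perturbations nor the convergence rate that survives them is specified. Moreover, a change of $\Hd$ is not a bounded perturbation of the generator.

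Our main result gives the relation between these two quantities up to constant factors. We keep the full control and observation of \cite{HumPau18}, and we assume that $N\ge2$, that the structure matrices are constant and that $\Hd\in W^{1,1}$. Let $\alpha_{\rm reg}(\delta)$ be the best exponential rate at which a single linear time-invariant controller stabilizes and regulates all plants in a $W^{1,1}$-ball of densities of radius $\delta$. If the signal frequencies are not zeros of the plant and the output involves both endpoints, then for small $\delta$
\begin{equation}\label{eq:main}
c\log^N(1/\delta)\le\alpha_{\rm reg}(\delta)\le C\log^N(1/\delta).
\end{equation}
The plant need not be stable or passive, but for impedance passive plants the condition on the output is automatic. The lower bound (Theorem \ref{thm:lower}) is attained by finite-dimensional controllers. The upper bound (Theorem \ref{thm:upper}) puts no restriction on the dimension, the gains or the overshoot of the controller.

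Our second result shows that the upper bound is in general not a limitation of stabilization. Scalar impedance energy preserving systems of order two or three can be stabilized on the same ball at a rate $\delta^{-c}$ (Theorem \ref{thm:stab}). For these systems the error in $\Hd$ that can be tolerated at rate $\alpha$ is therefore at least $\alpha^{-C}$ without an internal model. It drops to at most $\exp(-c\alpha^{1/N})$ as soon as one frequency has to be tracked.

Regulators for passive infinite-dimensional systems have also been studied in \cite{LiZho26,Pau19,PauLeG21,RebWei03}, and observer-based stabilization of boundary control systems in \cite{FkiPau26}. Stabilization at an arbitrary rate is classical, see e.g.\ \cite{Kom97,SmyGuo09}. Its cost has recently been quantified in \cite{GagHay26,HuaQua26}, and the related cost of fast controls for dispersive equations in \cite{Lis14}. These estimates are for a plant that is known exactly. A large overshoot need not imply sensitivity to the coefficients, so estimates of this kind do not yield the upper bound in \eqref{eq:main}. We are not aware of an earlier version of either bound.

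Several of our tools come from elsewhere. The reduction of a matrix Bezout equation to the scalar corona theorem \cite{Car62} by means of minors is due to Fuhrmann \cite{Fuh68}. The idea of reading robustness to a real parameter as an omitted-value property of an analytic function goes back to Tannenbaum \cite{Tan80}. Fundamental matrices were used to characterize stability of first-order port-Hamiltonian systems in \cite{TroWau22}, and the estimates in the Appendix follow the method of exponential dichotomies \cite{Cop78}.

Section \ref{sec:pec} describes the control system and Section \ref{sec:problem} formulates the problem. Section \ref{sec:freq} collects frequency domain estimates. We construct the fast regulator in Section \ref{sec:lower} and prove the upper bound in Section \ref{sec:upper}. Stabilization without an internal model is treated in Section \ref{sec:stab}, and the Euler--Bernoulli beam in Section \ref{sec:beam}.

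We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_p$ for the norm of $L^p(0,1)$, and $\N(W)$ for the kernel of $W$. The adjugate of a square matrix is denoted by $\adj$. The positive constants $c$ and $C$ may change from line to line. They depend only on the nominal plant and the signal frequencies, and the same is true of the thresholds implied by the words ``large'' and ``small''.

\section{The plant, exosystem and controller}\label{sec:pec}

Let $N\ge2$, $n\ge1$ and $m=nN$. For $\phi:[0,1]\to\C^n$ we put
$$
L\phi=\sum_{k=0}^NP_k\phi^{(k)},\qquad J\phi=(\phi,\phi',\dots,\phi^{(N-1)}),\qquad \Phi\phi=(J\phi(1),J\phi(0))\in\C^{2m}.
$$

\begin{definition}\label{def:plant}
Let $P_0,\dots,P_N\in\C^{n\times n}$ satisfy $P_k^*=(-1)^{k+1}P_k$ for $k\ge1$, with $P_N$ invertible. Let $\Hd\in W^{1,1}(0,1;\C^{n\times n})$ be Hermitian and positive definite at every point of $[0,1]$. Let $W_B,W_C\in\C^{m\times2m}$ satisfy $\N(W_B)\cap\N(W_C)=\{0\}$. The plant is the system
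\begin{equation}\label{eq:plant}
\dot x=L(\Hd x),\qquad W_B\Phi(\Hd x)=u+w,\qquad W_C\Phi(\Hd x)=y
\end{equation}
on $X=L^2(0,1;\C^n)$, with the norm given by $\|x\|^2=\int_0^1x^*\Hd x$.
\end{definition}

The usual change from $\Phi(\Hd x)$ to the boundary port variables is absorbed in $W_B$ and $W_C$. We write $\varrho=\Hd^{-1}$ and $\phi=\Hd x$. A matrix $W\in\C^{m\times2m}$ is split as $W=[W^1,W^0]$ according to the two endpoints.

Let $Q\in\C^{m\times m}$ have the blocks $Q_{ij}=(-1)^iP_{i+j+1}$ for $i+j\le N-1$ and $Q_{ij}=0$ otherwise, where $0\le i,j\le N-1$. This matrix is Hermitian and invertible. It is indefinite, because its last diagonal block vanishes. With $\hat Q=\diag(Q,-Q)$ and $L^\dagger=L-P_0-P_0^*$, integration by parts gives
\begin{equation}\label{eq:green}
\int_0^1\psi^*L\phi+\int_0^1(L^\dagger\psi)^*\phi=(\Phi\psi)^*\hat Q\,\Phi\phi.
\end{equation}

The plant is \emph{impedance passive} if $\rp\int\phi^*L\phi\le\rp\langle W_B\Phi\phi,W_C\Phi\phi\rangle$ for all $\phi\in H^N$, and \emph{impedance energy preserving} if equality always holds. We may test these conditions with functions that have given boundary values and arbitrarily small $L^2$-norm. By \eqref{eq:green}, the form $\xi^*\hat Q\xi$ is then nonpositive on $\N(W_C)$ in the first case and zero on $\N(W_C)$ in the second.

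The exosystem has $q\ge1$ distinct real frequencies $\omega_k$ and generates the signals
\begin{equation}\label{eq:exo}
w(t)=\sum_{k=1}^qw_ke^{i\omega_kt},\qquad y_{ref}(t)=\sum_{k=1}^qy_ke^{i\omega_kt}
\end{equation}
with arbitrary amplitudes $w_k,y_k\in\C^m$.

\begin{assumption}\label{ass}\hfill
\begin{enumerate}[(i)]
\item For each $k$, the problem $L\phi=i\omega_k\varrho\phi$, $W_C\Phi\phi=0$ has only the zero solution.
\item $W_C^1\ne0$ and $W_C^0\ne0$.
\end{enumerate}
\end{assumption}

Condition (i) is the usual absence of zeros. Where the transfer function of the plant is defined at $i\omega_k$, it says that this value is invertible. Condition (ii) holds for all impedance passive plants. Otherwise $\N(W_C)$ would contain $\C^m\times\{0\}$ or $\{0\}\times\C^m$, and $\hat Q$ is indefinite on both.

With $e=y-y_{ref}$, the controller is
\begin{equation}\label{eq:contr}
\dot z=\G_1z+\G_2e,\qquad u=Kz+\Dc e.
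\end{equation}
Here $\G_1$ generates a $C_0$-semigroup on a Banach space $Z$, and $\G_2$, $K$ and $\Dc$ are bounded. The closed-loop operator on $X\times Z$ is
$$
A_e(x,z)=(L\phi,\ \G_1z+\G_2W_C\Phi\phi),\qquad \phi=\Hd x.
$$
Its domain consists of the pairs with $\phi\in H^N$, $z\in\mathcal D(\G_1)$ and $(W_B-\Dc W_C)\Phi\phi=Kz$.

\section{The robust output regulation problem with a prescribed rate}\label{sec:problem}

The only uncertain parameter of the plant is its Hamiltonian density. We use the norm $\|g\|_{W^{1,1}}=\|g\|_1+\|g'\|_1$ and put
$$
\Oc_\delta=\{\tilde\varrho\in W^{1,1}:\ \tilde\varrho=\tilde\varrho^*,\ \|\tilde\varrho-\varrho\|_{W^{1,1}}\le\delta\}.
$$
For small $\delta$, each $\tilde\varrho\in\Oc_\delta$ defines a perturbed plant with $\tilde\Hd=\tilde\varrho^{-1}$. Objects associated with this plant carry a tilde. Measuring $\tilde\Hd-\Hd$ instead of $\tilde\varrho-\varrho$ would only change $\delta$ by a constant factor.

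\smallskip
\noindent\textbf{Robust Output Regulation at Rate $\alpha$.} Given $\alpha,\delta>0$, find one controller \eqref{eq:contr} with the following properties for every $\tilde\varrho\in\Oc_\delta$:
\begin{enumerate}[(R1)]
\item $\tilde A_e$ generates a $C_0$-semigroup with growth bound less than $-\alpha$.
\item For all signals \eqref{eq:exo}, every classical solution of the closed-loop system satisfies $e^{\alpha\cdot}e(\cdot)\in L^2(0,\infty;\C^m)$.
\end{enumerate}

A controller with property (R1) \emph{stabilizes $\Oc_\delta$ at rate $\alpha$}, and one with both properties \emph{regulates $\Oc_\delta$ at rate $\alpha$}. The suprema of the attainable rates are denoted by $\alpha_{\rm stab}(\delta)$ and $\alpha_{\rm reg}(\delta)$, respectively.

\section{Frequency domain estimates for port-Hamiltonian systems}\label{sec:freq}

In this section and in the Appendix we omit the tildes. Thus $\varrho$ stands for any element of $\Oc_{\delta_0}$, and the constants are uniform over this set. We study the equation
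\begin{equation}\label{eq:ode}
s\varrho\phi-L\phi=f,\qquad s\in\C,\quad f\in L^1,\quad\phi\in W^{N,1}.
\end{equation}
Put $\mu=\max\{1,|s|^{1/N}\}$. For $\sigma\ge1$, let $D_\sigma$ be the diagonal matrix that multiplies the $k$th derivatives in $J\phi$, or in $\Phi\phi$, by $\sigma^{-k}$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:ode}
If $\delta_0$ is small, the following hold for all $s\in\C$, and also with $L^\dagger$ in place of $L$.
\begin{enumerate}[a)]
\item Solutions of \eqref{eq:ode} satisfy $\|D_\mu J\phi\|_\infty\le C(|D_\mu\Phi\phi|+\mu^{1-N}\|f\|_1)$.
\item Let $\phi$ solve the homogeneous equation on $[\zeta_1,\zeta_2]\subset[0,1]$, and put $Y=D_\mu J\phi$. Then $|Y(\zeta)|\le e^{C\mu}|Y(\zeta')|$ for all $\zeta,\zeta'\in[\zeta_1,\zeta_2]$.
\item If in addition $|\arg s|\le\pi/3$, then
$$
|Y(\zeta)|\le C\big(e^{-c\mu(\zeta-\zeta_1)}+e^{-c\mu(\zeta_2-\zeta)}\big)\big(|Y(\zeta_1)|+|Y(\zeta_2)|\big).
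$$
\end{enumerate}
\end{lemma}

We fix such a $\delta_0$. Let $\mathsf p:\C^m\to\C^n$ be the projection onto the first block and $\iota:\C^n\to\C^m$ the injection into the last block. Equation \eqref{eq:ode} is equivalent to $(J\phi)'=MJ\phi-\iota P_N^{-1}f$. Here $M$ is a block companion matrix, equal to a constant matrix plus $\iota P_N^{-1}s\varrho\,\mathsf p$. Let $T(\zeta)=T(s,\zeta)$ be its fundamental matrix with $T(0)=I$. For $W\in\C^{m\times2m}$ define
$$
F(s)=\begin{bmatrix}T(s,1)\\ I\end{bmatrix},\qquad \chi_W(s)=\det WF(s),\qquad \Delta(s)=\det\big(F(s)^*F(s)\big)^{1/2}.
$$
The range $\Sc(s)$ of $F(s)$ consists of the boundary values $\Phi\phi$ of the solutions with $f=0$. The functions $F$ and $\chi_W$ are entire. By Lemma \ref{lem:ode} b),
\begin{equation}\label{eq:trivial}
|F(s)|\le e^{C\mu},\qquad 1\le\Delta(s)\le e^{C\mu}.
\end{equation}

Write $F=UF_0$, where $U$ has orthonormal columns and $|\det F_0|=\Delta$. Then $|\chi_W|=\Delta|\det WU|$. The entire function $\Lambda_W=\adj(WF)W$ satisfies $F\Lambda_W=\det(F_0)\,U\adj(WU)W$, and hence
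\begin{equation}\label{eq:adj}
\Lambda_WF=\chi_WI,\qquad WF\Lambda_W=\chi_WW,\qquad \max\{|\chi_W|,|F\Lambda_W|\}\le|W|^m\Delta .
\end{equation}

\begin{lemma}\label{lem:dist}
If $1\le\sigma\le\mu$, then solutions of \eqref{eq:ode} satisfy
\begin{align*}
\|\phi\|_\infty&\le C\big(|D_\sigma\Phi\phi|+\sigma^{1-N}\|f\|_1\big),\\
\dist\big(D_\sigma\Phi\phi,D_\sigma\Sc(s)\big)&\le C\sigma^{1-N}\|f\|_1 .
\end{align*}
\end{lemma}

\begin{proof}
The first estimate follows from Lemma \ref{lem:ode} a). For the second, put $\hat Q_\sigma=\sigma^{1-N}D_\sigma^{-1}\hat QD_\sigma^{-1}$. As $\sigma\to\infty$, this matrix converges to the invertible matrix $\hat Q_\infty=\diag(Q_\infty,-Q_\infty)$, where $Q_\infty$ is the antidiagonal part of $Q$. Thus $\hat Q_\sigma$ and its inverse are bounded for $\sigma\ge1$.

If $L^\dagger\psi=-\bar s\varrho\psi$, then \eqref{eq:green} gives
$$
(\hat Q_\sigma D_\sigma\Phi\psi)^*D_\sigma\Phi\phi=-\sigma^{1-N}\int_0^1\psi^*f .
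$$
The vectors $\hat Q_\sigma D_\sigma\Phi\psi$ form a space of dimension $m$. Taking $f=0$, we see that it is the orthogonal complement of $D_\sigma\Sc(s)$. The first estimate, applied to $L^\dagger$ and $-\bar s$, gives $\|\psi\|_\infty\le C|\hat Q_\sigma D_\sigma\Phi\psi|$, and the claim follows.
\end{proof}

The next lemma only requires that $\varrho$ be integrable.

\begin{lemma}\label{lem:G}
Let $\chi_W(s)\ne0$. The solution of \eqref{eq:ode} with $W\Phi\phi=0$ is $\phi(\zeta)=\int_0^1G_W(\zeta,\tau)f(\tau)\,d\tau$, where $G_W$ is continuous on $[0,1]^2$.
\begin{enumerate}[a)]
\item If $W^1\ne0$ and $W^0\ne0$, the open set where $G_W\ne0$ is dense.
\item The derivatives of $\log\chi_W$ and $G_W(\zeta,\zeta')$ with respect to the coefficient $s\varrho$, in a direction $\eta\in L^1$, are respectively
$$
\int_0^1\tr\big(\eta(\tau)G_W(\tau,\tau)\big)d\tau\quad\text{and}\quad-\int_0^1G_W(\zeta,\tau)\eta(\tau)G_W(\tau,\zeta')\,d\tau .
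$$
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Pi=(WF)^{-1}W^1T(1)$, so that $I-\Pi=(WF)^{-1}W^0$. Variation of constants gives
\begin{equation}\label{eq:G}
G_W(\zeta,\tau)=\mathsf p\,T(\zeta)\big(\Pi-\mathbf 1_{\tau<\zeta}I\big)T(\tau)^{-1}\iota P_N^{-1}.
\end{equation}
There is no jump on the diagonal, since $\mathsf p\iota=0$ for $N\ge2$.

a) Both $\Pi$ and $\Pi-I$ are nonzero. It therefore suffices to show that $\Pi'=0$ whenever $\mathsf p\,T(\zeta)\Pi'T(\tau)^{-1}\iota$ vanishes on an open rectangle. Differentiation in $\zeta$ shows that the last block column of $Y(\tau)=\Pi'T(\tau)^{-1}$ vanishes on an interval. There the equation $Y'=-YM$ gives $Y_k'=-Y_{k-1}$ for the block columns with $k\ge1$. Hence $Y=0$ and $\Pi'=0$.

b) The derivative of $T(1)$ is $T(1)\int T^{-1}\iota P_N^{-1}\eta\,\mathsf p\,T$. So the derivative of $\log\chi_W$ is $\int\tr(\Pi T^{-1}\iota P_N^{-1}\eta\,\mathsf p\,T)$, which is the first formula. The second is obtained by differentiating \eqref{eq:ode}.
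\end{proof}

\section{A fast robust regulating controller}\label{sec:lower}

From now on, symbols without a tilde refer to the nominal plant. We let $\alpha$ be large and put
$$
\nu=\alpha^{1/N},\qquad\Omega=\{s\in\C:\rp s>-2\alpha\}.
$$
The controller has two parts. A feedthrough term damps the high frequencies for all densities in $\Oc_{\delta_0}$. A dynamic part moves the remaining eigenvalues and carries the internal model. We begin with the feedthrough.

\begin{lemma}\label{lem:static}
Let $C_0$ be a large constant, $\kappa=(C_0\alpha)^{1/(N-1)}$ and $R=\kappa^N$. There is $V\in\C^{m\times2m}$ with orthonormal rows and the following properties.
\begin{enumerate}[a)]
\item $\N(V)=\N(W_B-\Dc W_C)$ for some matrix $\Dc$.
\item $\xi^*\hat Q\xi\le\kappa^{N-1}(-c|D_\kappa\xi|^2+C|V\xi|^2)$ for all $\xi\in\C^{2m}$.
\item Let $\rp s\ge\alpha$, or let $s\in\Omega$ and $|s|\ge R$. Then $|\xi|\le C\alpha|V\xi|$ for all $\tilde\varrho\in\Oc_{\delta_0}$ and $\xi\in\tilde\Sc(s)$. In particular, $\Delta(s)\le(C\alpha)^m|\chi_V(s)|$.
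\end{enumerate}
\end{lemma}

\begin{proof}
The negative spectral subspace $\mathcal L_0$ of $\hat Q_\infty$ has dimension $m$. For large $\kappa$ and all $m$-dimensional subspaces $\mathcal L$ in a fixed neighbourhood of $\mathcal L_0$, we have
$$
\eta^*\hat Q_\kappa\eta\le-c|\eta|^2+C\dist(\eta,\mathcal L)^2,\qquad\eta\in\C^{2m}.
$$
Choose $\mathcal L$ in this neighbourhood so that $D_\kappa^{-1}\mathcal L\cap\N(W_C)=\{0\}$, and let $\N(V)=D_\kappa^{-1}\mathcal L$. Then $W_C$ is bijective on $\N(V)$, which gives a). Part b) holds, with constants independent of $C_0$, because $\dist(D_\kappa\xi,\mathcal L)\le\dist(\xi,\N(V))=|V\xi|$.

Let $\xi=\Phi\phi$ with $L\phi=s\tilde\varrho\phi$. By \eqref{eq:green},
$$
\xi^*\hat Q\xi\ge2\rp s\int_0^1\phi^*\tilde\varrho\phi-C\|\phi\|_2^2 .
$$
The right side is nonnegative if $\rp s\ge\alpha$. In the other case $\mu\ge\kappa$, and Lemma \ref{lem:dist} bounds it from below by $-C\alpha|D_\kappa\xi|^2$. If $C_0$ is large, b) yields $|D_\kappa\xi|\le C|V\xi|$ in both cases. Finally, $|\xi|\le\kappa^{N-1}|D_\kappa\xi|$.
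\end{proof}

The feedthrough leaves a frequency range of size $R\asymp\alpha^{N/(N-1)}$ to be treated. On this range \eqref{eq:trivial} would only give estimates of size $\exp(C\alpha^{1/(N-1)})$. The correct exponent comes from the following comparison.

\begin{lemma}\label{lem:E}
The function $E(s)=\chi_V(s+3\alpha)$ satisfies $e^{-C\nu}\Delta\le|E|\le e^{C\nu}\Delta$ on $\Omega$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:static} c) and \eqref{eq:adj}, it suffices to prove that
$$
|\log\Delta(s+3\alpha)-\log\Delta(s)|\le C\nu.
$$
For $|s|\le4\alpha$ this follows from \eqref{eq:trivial}. Otherwise $|s_1|\ge\alpha$ for every $s_1$ on the segment from $s$ to $s+3\alpha$. We may replace $\Delta$ by $\Delta_\nu=\det(F^*D_\nu^2F)^{1/2}$, since $\nu^{-C}\Delta\le\Delta_\nu\le\Delta$.

Fix $s_1$ and put $W=F(s_1)^*D_\nu^2$. The condition $W\Phi\phi=0$ means that $D_\nu\Phi\phi$ is orthogonal to $D_\nu\Sc(s_1)$. For solutions of \eqref{eq:ode} at $s_1$ with this boundary condition, the two estimates of Lemma \ref{lem:dist} give $\|\phi\|_\infty\le C\nu^{1-N}\|f\|_1$. Thus $|G_W|\le C\nu^{1-N}$. By the choice of $W$, the Wirtinger derivative $\partial_s\log\Delta_\nu^2$ equals $\chi_W'/\chi_W$ at $s_1$. Lemma \ref{lem:G} b) now gives
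$$
|\nabla\log\Delta_\nu(s_1)|=\Big|\int_0^1\tr\big(\varrho(\tau)G_W(\tau,\tau)\big)d\tau\Big|\le C\nu^{1-N}.
$$
The segment has length $3\nu^N$, so integration completes the proof.
\end{proof}

We will describe the controller by an analytic left inverse $\Lambda$ of $F$. The kernel of $\Lambda(s)$ is the boundary condition that the controller should impose at the frequency $s$. The next lemma turns such a function into a finite-dimensional controller.

\begin{lemma}\label{lem:real}
Let $\delta\le\delta_0$, and let $\Lambda:\Omega\to\C^{m\times2m}$ be analytic. Assume that
\begin{enumerate}[(i)]
\item $\Lambda F=I$, and $VF(s)\Lambda(s)\to V$ as $s\to\infty$ in $\Omega$;
\item for some $\epsilon>0$ we have $\dist(\xi,\N(\Lambda(s)))\ge\epsilon|\xi|$ whenever $\rp s\ge-\alpha$, $\tilde\varrho\in\Oc_\delta$ and $\xi\in\tilde\Sc(s)$.
\end{enumerate}
Then a finite-dimensional controller stabilizes $\Oc_\delta$ at rate $\alpha$. If also $\N(\Lambda(i\omega_k))=\N(W_C)$ for all $k$, it can be chosen to regulate $\Oc_\delta$ at rate $\alpha$.
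\end{lemma}

\begin{proof}
In this proof the constants may depend on $\alpha$ and $\Lambda$. Let $\Omega_1=\{\rp s\ge-\alpha\}$. By Lemma \ref{lem:static} c), $\det VF$ has finitely many zeros in $\Omega_1$. If $s_1$ is one of them, choose a unit vector $\eta$ with $\eta^*VF(s_1)=0$ and multiply $VF$ from the left by $I+\frac{s_1+3\alpha}{s-s_1}\eta\eta^*$. The product is analytic, and its determinant has one zero fewer in $\Omega_1$. Repeating this, we find a rational matrix $B$ with $B(\infty)=I$ such that $BVF$ is analytic and invertible on $\Omega_1$.

Let $B_0$ be the invertible matrix with $B_0V=W_B-\Dc W_C$, and put
$$
W(s)=B_0B(s)VF(s)\Lambda(s)=W_u(s)W_B+W_y(s)W_C .
$$
The second equality defines $W_u$ and $W_y$. The function $W$ has the same kernel as $\Lambda$. It is continuous and of full rank on $\Omega_1\cup\{\infty\}$, with $W_u(\infty)=I$ and $W_y(\infty)=-\Dc$. By (ii),
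\begin{equation}\label{eq:angle}
|W(s)\xi|\ge c|\xi|,\qquad s\in\Omega_1,\quad\tilde\varrho\in\Oc_\delta,\quad\xi\in\tilde\Sc(s).
\end{equation}
Under the additional hypothesis we also have $W_u(i\omega_k)=0$.

The variable $(s+3\alpha)^{-1}$ maps $\Omega_1\cup\{\infty\}$ onto a closed disc. Hence $W$ is a uniform limit of polynomials in this variable. After adding a small interpolation polynomial, they agree with $W$ at $\infty$ and at all $i\omega_k$. We replace $W$ by such a polynomial, so close that \eqref{eq:angle} persists. Choose a finite-dimensional realization
$$
[W_u(s)-I,\ W_y(s)+\Dc]=C_{\rm c}(s-A_{\rm c})^{-1}[B_u,\ B_y]
$$
in which $-3\alpha$ is the only eigenvalue of $A_{\rm c}$. Our controller is
$$
\dot z=A_{\rm c}z+B_uu+B_ye,\qquad u=-C_{\rm c}z+\Dc e .
$$
It takes the form \eqref{eq:contr} when $u$ is substituted into the first equation.

Fix $\tilde\varrho\in\Oc_\delta$ and $s\in\Omega_1$. After elimination of $z$, the equation $(s-\tilde A_e)(x,z)=(f,g)$ becomes
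$$
s\tilde\varrho\phi-L\phi=f,\qquad W(s)\Phi\phi=-C_{\rm c}(s-A_{\rm c})^{-1}g .
$$
By \eqref{eq:angle} it has a unique solution. Lemma \ref{lem:dist} with $\sigma=1$ shows that $\Phi\phi$ is within $C\|f\|_1$ of $\tilde\Sc(s)$. So \eqref{eq:angle} gives $|\Phi\phi|\le C(\|f\|_1+|g|)$, and the same bound follows for $\|\phi\|_\infty$ and $|z|$. Thus the resolvent of $\tilde A_e$ is uniformly bounded on $\Omega_1$.

On the domain of $\tilde A_e$ we have $|V\Phi\phi|\le C|z|$. With $x_e=(x,z)$, formula \eqref{eq:green} and Lemma \ref{lem:static} b) therefore give
\begin{equation}\label{eq:diss}
\rp\langle\tilde A_ex_e,x_e\rangle\le-c|\Phi\phi|^2+C\|x_e\|^2 .
\end{equation}
By the Lumer--Phillips theorem, $\tilde A_e$ generates a $C_0$-semigroup. On a Hilbert space, boundedness of the resolvent on $\Omega_1$ implies that the growth bound is less than $-\alpha$ \cite{Pru84}. This proves (R1).

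Now let $W_u(i\omega_k)=0$. Then $W_y(i\omega_k)$ is invertible by \eqref{eq:angle}. The signals $w_ke^{i\omega_kt}$ and $y_ke^{i\omega_kt}$ produce a closed-loop solution proportional to $e^{i\omega_kt}$. Its boundary value $\xi\in\tilde\Sc(i\omega_k)$ is the unique solution of $W(i\omega_k)\xi=W_u(i\omega_k)w_k+W_y(i\omega_k)y_k$. This equation reduces to $W_C\xi=y_k$, so the error vanishes. Any classical solution differs from the sum of these steady states by an orbit of the semigroup. Integrating \eqref{eq:diss} along this orbit over unit time intervals gives (R2).
\end{proof}

We use the corona theorem in the following form \cite{Car62}, \cite[Ch.~VIII]{Gar07}. If $f_1,\dots,f_p$ are analytic on a half-plane and $\eta^2\le\sum|f_j|^2\le1$ there with $\eta>0$, then there are analytic $g_j$ with $\sum f_jg_j=1$ and $|g_j|\le C_p\eta^{-C_p}$. The constant $C_p$ depends only on $p$.

\begin{theorem}\label{thm:lower}
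Let the plant of Definition \ref{def:plant} satisfy Assumption \ref{ass}(i). There is $C>0$ such that, for every large $\alpha$ and $\delta=\exp(-C\alpha^{1/N})$, a finite-dimensional controller regulates $\Oc_\delta$ at rate $\alpha$. Consequently, $\alpha_{\rm reg}(\delta)\ge c\log^N(1/\delta)$ for small $\delta$.
\end{theorem}

\begin{proof}
Let $W_j$ run through the matrices that select $m$ of the $2m$ coordinates. By the Cauchy--Binet formula, $\sum_j|\chi_{W_j}|^2=\Delta^2$. The functions
$$
r(s)=\frac1{s+3\alpha},\qquad p(s)=\prod_{k=1}^q\frac{s-i\omega_k}{s+3\alpha}
$$
are bounded by $C$ on $\Omega$. Consider the vector of functions
$$
\mathbf f=\big(p\chi_V,\ r\chi_{W_C},\ (pr\chi_{W_j})_j\big).
$$

We claim that $\alpha^{-C}\Delta\le|\mathbf f|\le C\Delta$ on $\Omega$. The upper bound follows from \eqref{eq:adj}. For $|s|\ge R$, the lower bound holds for the first entry by Lemma \ref{lem:static} c). In small fixed discs around the points $i\omega_k$, it holds for the second entry by Assumption \ref{ass}(i). At all other points $|pr|\ge\alpha^{-C}$, and it holds for the remaining entries together.

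By Lemma \ref{lem:E} we have $e^{-C\nu}\le|\mathbf f/E|\le e^{C\nu}$. We apply the corona theorem to a constant multiple of $\mathbf f/E$ and divide the solution by $E$. This gives analytic functions $\beta,\beta_*,\beta_j$ on $\Omega$, all bounded in modulus by $e^{C\nu}/\Delta$, with
$$
\beta p\chi_V+\beta_*r\chi_{W_C}+pr\sum_j\beta_j\chi_{W_j}=1 .
$$
Define
$$
\Lambda=\beta p\Lambda_V+\beta_*r\Lambda_{W_C}+pr\sum_j\beta_j\Lambda_{W_j}.
$$
By \eqref{eq:adj},
\begin{equation}\label{eq:Lambda}
\Lambda F=I,\qquad|F\Lambda|\le e^{C\nu},\qquad|VF\Lambda-V|\le e^{C\nu}|r|\quad\text{on }\Omega .
\end{equation}
Only the middle term survives at $s=i\omega_k$, so $\Lambda(i\omega_k)=(W_CF(i\omega_k))^{-1}W_C$.

It remains to verify hypothesis (ii) of Lemma \ref{lem:real}. Note that $F\Lambda$ is the projection onto $\Sc(s)$ along $\N(\Lambda(s))$. Since it is bounded, we only need a positive lower bound for $|F\Lambda\xi|$, where $\xi=\Phi\phi\in\tilde\Sc(s)$ is a unit vector.

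By \eqref{eq:Lambda} and Lemma \ref{lem:static} c), there is $R_1\le e^{C\nu}$ such that $|VF\Lambda\xi|\ge c/\alpha$ for $|s|\ge R_1$. This holds for all $\tilde\varrho\in\Oc_{\delta_0}$. For $|s|\le R_1$, we observe that $\phi$ solves the nominal equation \eqref{eq:ode} with $f=s(\varrho-\tilde\varrho)\phi$. Lemma \ref{lem:dist} for $\tilde\varrho$ gives $\|\phi\|_\infty\le C$. The same lemma for $\varrho$ then gives $\dist(\xi,\Sc(s))\le CR_1\delta$. Hence
$$
|F\Lambda\xi|\ge1-(1+e^{C\nu})CR_1\delta\ge\tfrac12,
$$
provided that $\delta\le e^{-C\nu}$ with a sufficiently large constant. Lemma \ref{lem:real} completes the proof.
\end{proof}

\section{The rate limit imposed by the internal model}\label{sec:upper}

We now show that no controller \eqref{eq:contr} improves on Theorem \ref{thm:lower} by more than a constant factor in the rate. The small gain theorem does not give this, because perturbations of $\Hd$ are local in space and have real parameters. We will only be able to bound \emph{round trips}, that is, products of the closed-loop responses from one point to another and back. Regulation prevents either factor from being small at $i\omega_1$, and this turns out to be enough.

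The passage from real perturbations to estimates rests on the next lemma. Let $\E_d$ be the set of entire functions that solve some monic linear differential equation of order $d$ with constant coefficients and characteristic roots of modulus at most $d$.

\begin{lemma}\label{lem:exp}
There is $C_d$ such that the following hold for all $p,p_1,p_2\in\E_d$.
\begin{enumerate}[a)]
\item $\max_{|t|\le2}|p|\le C_d\max_{[0,1]}|p|$.
\item $\max_{[0,1]}|p_1|\cdot\max_{[0,1]}|p_2|\le C_d\max_{[0,1]}|p_1p_2|$.
\item If $p$ has no zeros on $[0,1]$, then a continuous branch of $\arg p$ satisfies $|\arg p(t)-\arg p(0)|\le C_d$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
The elements of $\E_d$ for which $(p(0),\dots,p^{(d-1)}(0))$ is a unit vector form a compact set of nonzero functions, in the topology of locally uniform convergence. This gives a) and b). By Hurwitz's theorem it also bounds the number of zeros in $[0,1]$ of a nonzero element of $\E_d$.

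For c) we may assume that $p(0)>0$. On the real line, $\rp p$ agrees with a nonzero element of $\E_{2d}$. So it has a bounded number of zeros in $[0,1]$, and between two of them $\arg p$ changes by at most $\pi$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let the plant of Definition \ref{def:plant} satisfy Assumption \ref{ass}. There is $C>0$ such that, for small $\delta$, a controller \eqref{eq:contr} can regulate $\Oc_\delta$ at rate $\alpha$ only if $\alpha\le C\log^N(1/\delta)$.
\end{theorem}

\begin{proof}
Fix such a controller. We may assume that $\alpha$ is large. Put $s_0=i\omega_1$, $\ell=\delta/\alpha$ and $\lambda=\log(\alpha/\delta)$. It suffices to prove that $\nu\le C\lambda$, because the term $\log\alpha=N\log\nu$ can then be absorbed in the left side.

\emph{Step 1: the controller as an analytic boundary condition.} For $\rp s>-\alpha$ and $\xi\in\C^{2m}$, consider the equations
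\begin{equation}\label{eq:offset}
\begin{gathered}
L\phi=s\varrho\phi,\qquad(s-\G_1)z=\G_2W_C(\Phi\phi-\xi),\\
(W_B-\Dc W_C)(\Phi\phi-\xi)=Kz .
\end{gathered}
\end{equation}
Let $\phi_\xi$ be a polynomial with $\Phi\phi_\xi=\xi$. The unique solution of \eqref{eq:offset} is given by
$$
(\varrho(\phi-\phi_\xi),z)=(s-A_e)^{-1}(L\phi_\xi-s\varrho\phi_\xi,0).
$$
The resolvent is analytic in the graph norm, so $\phi\in H^N$ depends analytically on $s$. Hence $\Lambda(s)\xi=J\phi(0)$ defines an analytic matrix function, and $\Phi\phi=F\Lambda\xi$. If $\xi\in\Sc(s)$, the solution has $\Phi\phi=\xi$ and $z=0$. Thus $\Lambda F=I$.

Suppose that $\Lambda(s)\xi=0$ for some nonzero $\xi=\Phi\tilde\phi\in\tilde\Sc(s)$. Then $\phi=0$ in \eqref{eq:offset}, and $(\tilde\varrho\tilde\phi,-z)$ is an eigenvector of $\tilde A_e$ with eigenvalue $s$. This contradicts (R1). Therefore
\begin{equation}\label{eq:zerofree}
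\det\Lambda(s)\tilde F(s)\ne0,\qquad\rp s>-\alpha,\quad\tilde\varrho\in\Oc_\delta .
\end{equation}

For $s=s_0$, the function $e^{s_0t}(\varrho\phi,z)$ is a closed-loop solution for the signals $w=e^{s_0t}W_B\xi$ and $y_{ref}=e^{s_0t}W_C\xi$. Its error must vanish by (R2). Thus $W_CF(s_0)\Lambda(s_0)=W_C$, or
\begin{equation}\label{eq:im}
\Lambda(s_0)=(W_CF(s_0))^{-1}W_C .
\end{equation}
From here on we only use \eqref{eq:zerofree} and \eqref{eq:im}.

\emph{Step 2: four test points.} Let $G_{W_C}$ be the nominal Green function at $s_0$. By Assumption \ref{ass} and Lemma \ref{lem:G} a), there are points $0<\zeta_0<\zeta_1<\zeta_2<\zeta_3<1$ such that $G_{W_C}(\zeta_j,\zeta_0)$ and $G_{W_C}(\zeta_0,\zeta_j)$ are nonzero for $j=1,2,3$. We choose them to be Lebesgue points of $|\varrho'|$. They do not depend on $\alpha$, $\delta$ or the controller.

Let $O=\bigcup_{j=0}^3[\zeta_j,\zeta_j+2\ell]$ and
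$$
\hat\varrho(\zeta)=\varrho(\zeta)-\int_{O\cap[0,\zeta]}\varrho' .
$$
This density is constant on each of the four intervals, and $\|\hat\varrho-\varrho\|_{W^{1,1}}\le C\ell\le\delta/2$. Let $G(s;\zeta,\tau)$ be the Green function for $\hat\varrho$ and $W=\Lambda(s)$. It is analytic for $\rp s>-\alpha$ by \eqref{eq:zerofree}. With $I_j=[\zeta_j,\zeta_j+\ell]$, the functions
$$
a_j(s)=\log\max_{\zeta\in I_j}|G(s;\zeta,\zeta_0)|,\qquad b_j(s)=\log\max_{\zeta\in I_j}|G(s;\zeta_0,\zeta)|
$$
are subharmonic for $j=1,2,3$. By \eqref{eq:im} and \eqref{eq:G}, the function $G(s_0;\cdot,\cdot)$ is uniformly within $C\delta$ of $G_{W_C}$. Hence
\begin{equation}\label{eq:centre}
a_j(s_0)\ge-C,\qquad b_j(s_0)\ge-C .
\end{equation}

\emph{Step 3: a bound for round trips.} Fix $j\in\{1,2,3\}$, a point $\zeta\in I_j$, and Hermitian matrices $\Xi_0,\Xi_1$ of norm at most $\delta/20$. For $t=(t_0,t_1)\in[0,1]^2$, let $g(s,t)=\det\Lambda(s)\tilde F(s)$ be formed with the density
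$$
\hat\varrho+\Xi_0\mathbf 1_{[\zeta_0,\zeta_0+\ell t_0]}+\Xi_1\mathbf 1_{[\zeta,\zeta+\ell t_1]} .
$$
By \eqref{eq:im}, we have $|g(s_0,t)-1|\le C\delta$. Smoothing the jumps shows that this density is an $L^1$-limit of elements of $\Oc_\delta$. By \eqref{eq:zerofree} and Hurwitz's theorem, $g(s,t)\ne0$ for $|s-s_0|<\alpha$.

For such $s$, the transfer matrix across $[\zeta,\zeta+\ell]$ is $e^{\ell(1-t_1)M}e^{\ell t_1M'}$, with constant companion matrices that satisfy $\ell|M|,\ell|M'|\le C\delta\le1$. The same is true across $[\zeta_0,\zeta_0+\ell]$ with $t_0$. The function $g$ is a polynomial of bounded degree in the entries of these two matrices. Consequently $g(s,\cdot)$ extends to an entire function that belongs to $\E_d$ in each variable. The number $d$ depends only on $m$, however large $\Lambda(s)$ may be.

Let $h(s,t)=g(s,t)/g(s,0)$, and let $\log h$ be the continuous branch that vanishes at $t=0$. It is analytic in $s$. Two applications of Lemma \ref{lem:exp} c) give $|\operatorname{Im}\log h|\le C$ for $|s-s_0|<\alpha$ and $t\in[0,1]^2$. Also $|\log h(s_0,t)|\le1$. By the Borel--Carath\'eodory inequality, $|\log h|\le C$ for $|s-s_0|\le\alpha/2$.

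For these $s$, Lemma \ref{lem:exp} a) in each variable gives $|h|\le C$ for all complex $t$ with $|t_0|,|t_1|\le2$. Since $h(s,0)=1$, Cauchy's estimates bound $\partial_{t_0}\partial_{t_1}\log h$ at $t=0$ by $C$. By Lemma \ref{lem:G} b), this derivative equals
$$
-\ell^2s^2\tr\big(\Xi_0G(s;\zeta_0,\zeta)\Xi_1G(s;\zeta,\zeta_0)\big).
$$
The expression is bilinear in $\Xi_0$ and $\Xi_1$, and Hermitian matrices span $\C^{n\times n}$. Thus, for $|s|\ge1$, the product of any entry of $G(s;\zeta_0,\zeta)$ with any entry of $G(s;\zeta,\zeta_0)$ has modulus at most $C(\ell\delta)^{-2}$. By \eqref{eq:G}, on $I_j$ these entries belong to $\E_d$ as functions of $(\zeta-\zeta_j)/\ell$. Lemma \ref{lem:exp} b) yields
\begin{equation}\label{eq:round}
a_j+b_j\le C\lambda\quad\text{on }\mathcal U=\{s:|s-s_0|\le\alpha/2,\ |s|\ge1\}.
\end{equation}

\emph{Step 4: growth and decay in space.} The columns $\phi$ of $G(s;\cdot,\zeta_0)$ solve the homogeneous equation with density $\hat\varrho$ to the right of $\zeta_0$. Lemma \ref{lem:exp} a) and Cauchy's estimates give
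\begin{equation}\label{eq:jet}
|J\phi(\zeta_j)|\le\ell^{-C}e^{a_j(s)},\qquad s\in\mathcal U .
\end{equation}
Parts b) and c) of Lemma \ref{lem:ode} therefore imply that, on $\mathcal U$,
\begin{align}
a_j&\le a_2+C(\nu+\lambda),\label{eq:grow}\\
a_2&\le\max\{a_1,a_3\}-c|s|^{1/N}+C\lambda\qquad\text{if }|\arg s|\le\pi/3 .\label{eq:decay}
\end{align}

\emph{Step 5: comparison of two circles.} Consider the subharmonic functions $U_j=a_j+b_2$ and $U_j^\sharp=a_2+b_j$. Let $\langle\cdot\rangle$ denote the mean over the circle $|s-s_0|=\alpha/2$. By \eqref{eq:centre}, both $\langle U_j\rangle$ and $\langle U_j^\sharp\rangle$ are at least $-C$. By \eqref{eq:round}, their sum is at most $C\lambda$. Hence $-C\le\langle U_j\rangle\le C\lambda$.

On this circle, $U_j\le C(\nu+\lambda)$ by \eqref{eq:round} and \eqref{eq:grow}. It follows that $\langle|U_j|\rangle\le C(\nu+\lambda)$. Let $0<\eta\le1/4$. At points with $|s-s_0|=\eta\alpha$, the Poisson kernel of the larger circle is $1+O(\eta)$. Therefore
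\begin{equation}\label{eq:poisson}
U_j(s)\le\langle U_j\rangle+C\eta\langle|U_j|\rangle\le C\lambda+C\eta\nu,\qquad|s-s_0|=\eta\alpha .
\end{equation}

If $\eta\alpha$ is large, the smaller circle lies in $\mathcal U$. On its quarter $|\arg(s-s_0)|\le\pi/4$ we then have $|\arg s|\le\pi/3$ and $|s|\ge\eta\alpha/2$. On this quarter, \eqref{eq:decay} and \eqref{eq:poisson} give
$$
U_2\le C\lambda+(C\eta-c\eta^{1/N})\nu ,
$$
with constants independent of $\eta$. Since $N\ge2$, we can fix $\eta$ so that $c_1=c\eta^{1/N}-C\eta>0$. On the rest of the smaller circle, $U_2\le C\lambda$ by \eqref{eq:round}. The sub-mean value inequality and \eqref{eq:centre} now give
$$
-C\le U_2(s_0)\le C\lambda-c_1\nu/4 .
$$
Thus $\nu\le C\lambda$, as required.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} together prove \eqref{eq:main}. In the proof of Theorem \ref{thm:upper}, property (R2) was only needed for the nominal plant and for one frequency.

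\section{Robust stabilization without an internal model}\label{sec:stab}

If \eqref{eq:im} is not required, the controller is free to suppress one direction of the round trip. The extreme case is the Cauchy condition $J\phi(0)=0$, which admits no eigenvalues for any density. The same fact about Cauchy data underlies flatness-based motion planning \cite{LarMar00}. We will imitate this condition at low frequencies and pass to the dissipative condition of Lemma \ref{lem:static} at high frequencies. The transition is robust when the two conditions differ in a single equation. This is the case for equations of Schr\"odinger and Korteweg--de Vries type.

\begin{theorem}\label{thm:stab}
Let the plant of Definition \ref{def:plant} be impedance energy preserving, with $n=1$ and $N\in\{2,3\}$. There is $C>0$ such that, for every large $\alpha$ and $\delta=\alpha^{-C}$, a finite-dimensional controller stabilizes $\Oc_\delta$ at rate $\alpha$. Consequently, $\alpha_{\rm stab}(\delta)\ge\delta^{-c}$ for small $\delta$.
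\end{theorem}

\begin{proof}
The matrix $Q_\infty$ is indefinite and has size two or three. For $N=3$, the reflection $\zeta\mapsto1-\zeta$ changes its sign. We may therefore assume that it has exactly one positive eigenvalue. In the proof of Lemma \ref{lem:static} we can take $\mathcal L=\mathcal L_0$, because $\xi^*\hat Q\xi$ is negative definite on $D_\kappa^{-1}\mathcal L_0$ and zero on $\N(W_C)$. Then $\N(V)$ is the product of a subspace for each endpoint, and the factor at $\zeta=1$ has codimension one. Thus $\operatorname{rank}V^1=1$.

\emph{Step 1: a switching function.} We construct an analytic function $\theta$ on $\Omega$ such that
\begin{equation}\label{eq:theta}
|\theta|\Delta\le\alpha^C|\chi_V|\ \text{ on }\Omega,\qquad|1-\theta(s)|\le e^{-c|s|^{3/4}/R^3}\ \text{ for }|s|\ge R^4 .
\end{equation}
We have $|\chi_V(\alpha)|\ge(C\alpha)^{-m}$ and $\alpha\le R$. By \eqref{eq:trivial} and Jensen's formula, the zeros $s_1,\dots,s_p$ of $\chi_V$ in $|s|\le2R$, counted with multiplicity, number $p\le CR^{1/N}$.

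Put $h(s)=\chi_V(s)\prod_jR/(s-s_j)$. The maximum principle on $|s|\le3R$ gives $|h|\le\exp(CR^{1/N})$ there. Moreover, $h$ has no zeros in $|s|\le2R$, and $|h(\alpha)|\ge\exp(-CR^{1/N})$. By Harnack's inequality, $|h|\ge\exp(-CR^{1/N})$ for $|s|\le R$. Define
$$
\theta_1(s)=\Big(\frac s{s+R^2}\Big)^{\lceil R\rceil-p}\prod_{j=1}^p\frac{s-s_j}{s+R^2}.
$$
On $\Omega$ we have $|s+R^2|\ge\max\{|s|,R^2/2\}$. Each of the $\lceil R\rceil$ factors therefore has modulus at most $1+4/R$, and $|\theta_1|\le C$. For $|s|\le R$,
$$
|\theta_1|\Delta\le(2/R)^{\lceil R\rceil}\Delta|\chi_V|/|h|\le|\chi_V| .
$$
For $|s|\ge R$, Lemma \ref{lem:static} c) gives $|\theta_1|\Delta\le\alpha^C|\chi_V|$. Finally, $\theta_1=1+O(1/R)$ for $|s|\ge R^4$. Now set
$$
\theta(s)=1-\exp\Big(-\theta_1(s)\big((s+3\alpha)/R^4\big)^{3/4}\Big).
$$
The argument of the power is at most $3\pi/8$ in modulus, which gives the second estimate in \eqref{eq:theta}. Considering $|s|\le R^4$ and $|s|\ge R^4$ separately, we find that $|\theta|\le C|\theta_1|$ on $\Omega$. This gives the first estimate.

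\emph{Step 2: perturbation of $\chi_V$.} Let $|W|\le1$ and $\chi_W(s)\ne0$, and let $\sigma_W\le1$ be the least singular value of $W$ restricted to $\Sc(s)$. Then $|\chi_W|\le\sigma_W\Delta$, while Lemma \ref{lem:dist} gives $|G_W|\le C/\sigma_W$. These estimates hold for every density in $\Oc_{\delta_0}$.

Along the path $\varrho+t(\tilde\varrho-\varrho)$ with $\tilde\varrho\in\Oc_\delta$ and $0\le t\le1$, Lemma \ref{lem:G} b) therefore gives $|\partial_t\chi_W|\le C|s|\delta\Delta$. By continuity in $W$, this also holds where $\chi_W$ vanishes. We apply it first to the coordinate matrices $W_j$. By Gronwall's inequality, $\Delta$ grows along the path by a factor of at most $e^{C|s|\delta}$. Applying it next to $V$, we obtain
\begin{equation}\label{eq:chipert}
|\tilde\chi_V(s)-\chi_V(s)|\le C|s|\delta\Delta(s)\qquad\text{if }|s|\delta\le1 .
\end{equation}

\emph{Step 3: the controller.} Let $\Lambda_0=[0,I]$, so that $\Lambda_0\tilde F=I$ for every density. Put
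$$
\Lambda=(1-\theta)\Lambda_0+\theta(VF)^{-1}V .
$$
This function is analytic on $\Omega$ by \eqref{eq:theta}, and $\Lambda F=I$. For $|s|\ge R^{13}$ we have $|s|^{3/4}/R^3\ge R^{1/4}|s|^{1/2}$. So \eqref{eq:trivial} and \eqref{eq:theta} give
$$
|VF\Lambda-V|=|1-\theta|\,|VF\Lambda_0-V|\le e^{-|s|^{1/2}},\qquad|s|\ge R^{13}.
$$
This proves hypothesis (i) of Lemma \ref{lem:real}. With Lemma \ref{lem:static} c), it also proves hypothesis (ii) for $|s|\ge R^{13}$.

For the other values of $s$, note that
$$
\Lambda\tilde F=I+\theta(VF)^{-1}V^1(\tilde T(1)-T(1)).
$$
Since $V^1$ has rank one, the determinant is an affine function of $\theta$, namely
$$
\det\Lambda\tilde F=1+\theta\,\frac{\tilde\chi_V-\chi_V}{\chi_V}.
$$
Let $\delta=\alpha^{-C}$ with a sufficiently large constant. Then \eqref{eq:theta} and \eqref{eq:chipert} give $|\det\Lambda\tilde F|\ge1/2$ on the compact set where $\rp s\ge-\alpha$ and $|s|\le R^{13}$. On this set $\Lambda$ and $\tilde F$ are bounded uniformly over $\Oc_\delta$, so hypothesis (ii) holds there as well. Lemma \ref{lem:real} completes the proof.
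\end{proof}

The plants of Theorem \ref{thm:stab} satisfy Assumption \ref{ass}(ii). For any frequencies that satisfy Assumption \ref{ass}(i), we thus have both $\alpha_{\rm stab}(\delta)\ge\delta^{-c}$ and $\alpha_{\rm reg}(\delta)\le C\log^N(1/\delta)$. The plant, the uncertainty and the class of controllers are the same in the two estimates.

\section{Robust regulation of an Euler--Bernoulli beam}\label{sec:beam}

Consider the beam $\rho v_{tt}=-(EIv_{\zeta\zeta})_{\zeta\zeta}$ on $[0,1]$, with strictly positive $\rho,EI\in W^{1,1}$. It has the form \eqref{eq:plant} with $N=n=2$, $P_0=P_1=0$ and
$$
\phi=\begin{bmatrix}v_t\\ EIv_{\zeta\zeta}\end{bmatrix},\qquad P_2=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad\varrho=\diag(\rho,1/EI).
$$
Following \cite[Sec.~6]{HumPau18}, we take the ports
\begin{align*}
W_B\Phi\phi&=(\phi_1'(0),\ \phi_1(0),\ \phi_2'(1),\ \phi_2(1)),\\
W_C\Phi\phi&=(-\phi_2(0),\ \phi_2'(0),\ -\phi_1(1),\ \phi_1'(1)).
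\end{align*}
This plant is impedance energy preserving. Assumption \ref{ass}(i) says that no $|\omega_k|$ is a natural frequency of the beam with a free left end and a clamped right end.

The set $\Oc_\delta$ contains nondiagonal densities, which do not describe beams. They are not needed for the rate limit.

\begin{corollary}\label{cor:beam}
Let the beam satisfy Assumption \ref{ass}(i), and let $\omega_1\ne0$. Restrict $\Oc_\delta$ to its diagonal elements. For small $\delta$, the best rate of regulation still lies between $c\log^2(1/\delta)$ and $C\log^2(1/\delta)$. If $EI$ is constant, this remains true when only the mass density $\rho$ is perturbed.
\end{corollary}

\begin{proof}
The lower bound is contained in Theorem \ref{thm:lower}. For the upper bound, we repeat the proof of Theorem \ref{thm:upper} with $\Xi_0=\Xi_1=\diag(\delta/20,0)$ and define $a_j$ and $b_j$ by the entry $G_{11}$ alone. The density $\hat\varrho$ is diagonal, and it leaves a constant $EI$ unchanged. Step 3 then gives \eqref{eq:round} as before. Only \eqref{eq:centre} and \eqref{eq:jet} need a new argument.

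Away from the diagonal, each column of a Green function satisfies $s\phi_2=EI\phi_1''$ in the first variable. By \eqref{eq:G}, each row $(g_1,g_2)$ satisfies $sg_2=-EIg_1''$ in the second variable. The first relation, Lemma \ref{lem:exp} a) and Cauchy's estimates give \eqref{eq:jet}, because $|s|\ge1$ on $\mathcal U$.

Since $s_0\ne0$, the two relations also show that if the $(1,1)$-entry of $G_{W_C}$ vanishes on an open rectangle off the diagonal, then the whole matrix vanishes there. This is excluded by Lemma \ref{lem:G} a). So the test points can be chosen as before, and \eqref{eq:centre} holds.
\end{proof}

\section{Conclusions}

We studied port-Hamiltonian systems of order $N\ge2$ with constant structure matrices, densities in $W^{1,1}$, and full boundary control and observation. Under Assumption \ref{ass}, the best rate of linear time-invariant regulation that tolerates an error $\delta$ in the density is of order $\log^N(1/\delta)$, and finite-dimensional controllers attain this order. For scalar energy preserving systems of orders two and three, stabilization alone can be exponentially faster.

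We have not determined the best constants in \eqref{eq:main}, nor estimated the dimension of the controller of Theorem \ref{thm:lower}. The order of $\alpha_{\rm stab}(\delta)$ also remains to be found, as do the corresponding rates for first-order systems and for systems with fewer inputs and outputs.

\appendix

\section{Proof of the interior estimates}

\begin{proof}[Proof of Lemma \ref{lem:ode}]
The operator $L^\dagger$ has the same form as $L$, so it suffices to treat $L$. Let $Y=D_\mu J\phi$, and write $s=\mu^Ne^{i\vartheta}$ when $|s|\ge1$. The blocks of $Y$ satisfy $Y_k'=\mu Y_{k+1}$ for $k<N-1$, and
$$
Y_{N-1}'=\mu e^{i\vartheta}P_N^{-1}\varrho Y_0+O\big(|Y|+\mu^{1-N}|f|\big).
$$
Gronwall's inequality gives b). It also gives all three claims when $s$ is in a bounded set, so we assume that $\mu$ is large.

The matrix $B=i^{1-N}\varrho^{1/2}P_N^{-1}\varrho^{1/2}$ is Hermitian and uniformly invertible. The matrices $\Gamma=(B^2)^{1/(2N)}$ and $\operatorname{sgn}B$ are smooth functions of $\varrho$, and $cI\le\Gamma\le CI$. Put $X_k=\Gamma^{-k}\varrho^{1/2}Y_k$. Then $|X|$ is comparable to $|Y|$, and
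$$
X'=\mu\Gamma UX+O(g),\qquad g=\gamma|X|+\mu^{1-N}|f|,\qquad\gamma=1+|\varrho'| .
$$
Here $\Gamma$ acts on each block, and
$$
UX=\big(X_1,\dots,X_{N-1},\ i^{N-1}e^{i\vartheta}(\operatorname{sgn}B)X_0\big).
$$
The matrix $U$ is unitary and commutes with $\Gamma$. Its eigenvalues are among the $2N$ roots of
\begin{equation}\label{eq:roots}
z^{2N}=(-1)^{N-1}e^{2i\vartheta},
\end{equation}
which do not depend on $\zeta$. The spectral projections $\frac1{2N}\sum_{j=0}^{2N-1}(U/z)^j$ are orthogonal, commute with $\Gamma$ and have derivatives bounded by $C\gamma$.

Divide the roots into two groups, and let $X=X_-+X_+$ be the corresponding decomposition. Then $X_\pm'=\mu\Gamma UX_\pm+O(g)$. Let $t>0$ and $\zeta_1\le\zeta\le\zeta_2$. If $\mu\rp z\le-t$ on the first group, differentiation of $|X_-|^2$ gives
\begin{equation}\label{eq:fwd}
|X_-(\zeta)|\le e^{-ct(\zeta-\zeta_1)}|X(\zeta_1)|+C\int_{\zeta_1}^\zeta e^{-ct(\zeta-\tau)}g(\tau)\,d\tau .
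\end{equation}
Similarly, if $\mu\rp z\ge t$ on the second group, then
\begin{equation}\label{eq:bwd}
|X_+(\zeta)|\le e^{-ct(\zeta_2-\zeta)}|X(\zeta_2)|+C\int_\zeta^{\zeta_2}e^{-ct(\tau-\zeta)}g(\tau)\,d\tau .
\end{equation}
Let $\epsilon(t)$ be the supremum of $\int_0^1e^{-t|\zeta-\tau|}\gamma(\tau)\,d\tau$ over $\zeta\in[0,1]$ and $\varrho\in\Oc_{\delta_0}$. The derivative of the nominal density is integrable, so $\limsup_{t\to\infty}\epsilon(t)\le\delta_0$.

a) Take $[\zeta_1,\zeta_2]=[0,1]$. Suppose first that $\mu|\rp z|\ge t_0$ for all roots, and group them by the sign of $\rp z$. Adding \eqref{eq:fwd} and \eqref{eq:bwd} gives
$$
\|X\|_\infty\le|X(0)|+|X(1)|+C\mu^{1-N}\|f\|_1+C\epsilon(ct_0)\|X\|_\infty .
$$
We fix $t_0$ so large and $\delta_0$ so small that the last term can be absorbed.

Otherwise two opposite roots satisfy $\mu|\rp z|<t_0$. The roots are equally spaced and $\mu$ is large, so all other roots satisfy $|\rp z|\ge c$. Let the second group consist of those other roots that have positive real part. Then $|X_-|'\le Ct_0|X_-|+Cg$, and Gronwall's inequality gives
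$$
\|X_-\|_\infty\le C_1\big(|X(0)|+\|X_+\|_\infty+\mu^{1-N}\|f\|_1\big).
$$
The constant $C_1$ depends on $t_0$, but it does not increase when $\delta_0$ is reduced. By \eqref{eq:bwd},
$$
\|X_+\|_\infty\le|X(1)|+C\mu^{1-N}\|f\|_1+C\epsilon(c\mu)\|X\|_\infty .
$$
After reducing $\delta_0$, we have $(1+C_1)C\epsilon(c\mu)\le1/2$ for large $\mu$, and a) follows.

c) Equation \eqref{eq:roots} has an imaginary root only if $e^{2i\vartheta}=-1$. For $|\vartheta|\le\pi/3$, all roots therefore satisfy $|\rp z|\ge c$. Thus \eqref{eq:fwd} and \eqref{eq:bwd} hold with a decay rate $2c_2\mu$, where $c_2>0$. The weight
$$
v(\zeta)=e^{-c_2\mu(\zeta-\zeta_1)}+e^{-c_2\mu(\zeta_2-\zeta)}
$$
satisfies $v(\tau)\le e^{c_2\mu|\zeta-\tau|}v(\zeta)$. Hence
$$
\max_{[\zeta_1,\zeta_2]}\frac{|X|}v\le|X(\zeta_1)|+|X(\zeta_2)|+C\epsilon(c_2\mu)\max_{[\zeta_1,\zeta_2]}\frac{|X|}v .
$$
The last term can be absorbed when $\delta_0$ is small and $\mu$ is large.
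\end{proof}

\end{document}
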